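# Conditions for Exactness of the D-Gap Function for Monotone Variational Inequalities on Bounded Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a continuously differentiable monotone variational inequality with compact feasible set, the D-gap function $h_{\alpha,\beta}$ may have stationary points that are not solutions. Solodov and Tseng escape from such points by repeatedly increasing $\alpha$ and decreasing $\beta$. We ask whether finite values of the parameters already remove them. For semialgebraic data we show that they do, on the whole space and without any regularity assumption. For problems that satisfy a Lipschitz error bound and have a unique solution or a locally Lipschitz Jacobian, we prove a Polyak–Łojasiewicz inequality on any given bounded set once the parameters pass an explicit threshold. This case includes almost every constant shift of any continuously differentiable monotone mapping. For Lipschitz Jacobians the threshold is sharp up to absolute constants. In both settings the second method of Solodov and Tseng, with a divergent schedule for $\alpha$ and an at most linear tolerance function, changes its parameters only finitely often. Without such assumptions, every choice of the parameters can fail.

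**Keywords:** monotone variational inequalities, D-gap function, stationary point, error bound, Polyak–Łojasiewicz inequality, semialgebraic data

## 1. Introduction

Let $X\subset\Re^n$ be a compact convex set of diameter $D>0$, and let $F:\Re^n\to\Re^n$ be monotone and continuously differentiable. These assumptions hold throughout. The variational inequality problem (VI) asks for an $x\in X$ with

$$F(x)^T(z-x)\ge0\quad\forall z\in X.\tag{1}$$

We write $S(b)$ for the nonempty solution set of (1) with $F-b$ in place of $F$, and we put $S:=S(0)$.

Auchmuty [1] and Fukushima [7] introduced the regularized-gap function

$$g_t(x):=\max_{y\in X}\ F(x)^T(x-y)-\frac1{2t}\|x-y\|^2,\qquad t>0,\tag{2}$$

in which the maximum is attained at $y_t(x):=\mathrm{Proj}_X[x-tF(x)]$. The D-gap function of Peng [17] and of Yamashita, Taji and Fukushima [21] is

$$h_{\alpha,\beta}:=g_\alpha-g_\beta,\qquad\alpha>\beta>0.\tag{3}$$

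The case $\beta=1/\alpha$ goes back to the implicit Lagrangian of Mangasarian and Solodov [14]. The function (3) is nonnegative and continuously differentiable on $\Re^n$, and its zero set is $S$. A stationary point is a solution if the Jacobian of $F$ there is positive definite [17, 21] or, for box constraints, a P-matrix [9]. Necessary and sufficient conditions, to be checked at the stationary point itself, are given in [6, 12]. Li, Meng and Yang [13] obtained the Kurdyka–Łojasiewicz exponent $1/2$ for (3) when the Jacobian is uniformly positive along the directions $y_\alpha(x)-y_\beta(x)$. They allow nonsmooth and nonmonotone mappings, but their condition excludes skew-symmetric Jacobians, such as those of matrix games.

Monotonicity alone does not make stationary points solutions. For $F(x)=(x-1)^3-1$ on $\Re_+$, an example adapted from [20], the non-solution $x=1$ is stationary for all parameters. Solodov and Tseng [19] noticed that on $[0,u]$, with $u>2$, this point ceases to be stationary as soon as $\alpha\ge u$. Following an idea of Zhu and Marcotte [22], they then designed methods that keep increasing $\alpha$ and decreasing $\beta$. Their conclusion is asymptotic: cluster points of the iterates solve VI. They prove that finitely many parameter changes suffice only for strongly monotone $F$. Bigi and Passacantando [2] likewise work with a family of D-gap functions, for equilibrium problems.

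We ask whether the behavior seen in the example occurs in general. Call the D-gap function *exact on a set $\Omega$* if there is a $t>1$ such that, for all $\alpha\ge t$ and $0<\beta\le1/t$, every stationary point of $h_{\alpha,\beta}$ in $\Omega$ solves VI. To our knowledge this property has not been studied. We give two independent sufficient conditions for it.

The first is based on the Lipschitz error bound

$$\mathrm{dist}(z,S)\le\kappa\|b\|\quad\forall b\in\Re^n,\ \forall z\in S(b),\tag{4}$$

where $\kappa>0$. Suppose that (4) holds and that, on a convex set $\Omega\supset X$, the mapping $F$ and its Jacobian have Lipschitz constants $L\ge1/\kappa$ and $H$. We prove the Polyak–Łojasiewicz inequality

$$h_{\alpha,\beta}(x)\le C\|\nabla h_{\alpha,\beta}(x)\|^2\quad\forall x\in\Omega\tag{5}$$

whenever $1/\alpha+\beta L^2$ is below an absolute constant times $1/(\kappa+HD\kappa^2)$ (Theorem 1). For $\kappa L\ge8$, this threshold is sharp up to the constant (Theorem 4). If the solution is unique, continuity of the Jacobian suffices, and so exactness on bounded sets holds for almost every constant shift of $F$. For $\beta=1/\alpha$ and large $\alpha$, inequality (5) on bounded sets is in fact equivalent to (4) (Corollary 2).

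The second condition is that $F$ and $X$ be semialgebraic or, more generally, definable in an o-minimal structure. Then the D-gap function is exact on all of $\Re^n$, however degenerate the solutions are (Theorem 2). In Section 5 we use both results to obtain finitely many parameter changes in Algorithm 2 of [19] without strong monotonicity. In Section 6 we show that exactness can fail for a strictly monotone $C^\infty$ function on an interval, and that it can fail under a Hölder error bound of any exponent less than one.

We denote the Euclidean norm and the associated operator norm by $\|\cdot\|$. The Jacobian $F'(x)$ is the matrix whose rows are the gradients of the components of $F$. A dot denotes differentiation along a curve.

## 2. D-gap function

This section collects the inequalities used in the rest of the paper. Fix $\alpha>\beta>0$ and $x\in\Re^n$, and abbreviate

$$y_t:=y_t(x),\qquad h:=h_{\alpha,\beta}(x),\qquad G:=\nabla h_{\alpha,\beta}(x),\qquad J:=F'(x).$$

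The vector $p_t:=(x-y_t)/t-F(x)$ is normal to $X$ at $y_t$, that is,

$$p_t^T(z-y_t)\le0\quad\forall z\in X.\tag{6}$$

Since the maximizer in (2) is unique, $g_t(x)$ is continuously differentiable in $(x,t)$, with

$$\nabla g_t(x)=J^T(x-y_t)-p_t,\qquad\frac{\partial}{\partial t}g_t(x)=\frac{\|x-y_t\|^2}{2t^2}.\tag{7}$$

Put

$$r:=x-y_\beta,\qquad s:=\frac{x-y_\alpha}{\alpha},\qquad d:=y_\alpha-y_\beta,\qquad w:=p_\alpha-p_\beta.$$

Then

$$F(x)=s-p_\alpha,\qquad d=r-\alpha s,\qquad w=s-r/\beta,\qquad G=-J^Td-w.\tag{8}$$

We also use the scalars

$$q:=-w^Tr-d^Ts,\qquad\eta:=p_\alpha^Td,\qquad m:=q+\eta.$$

The first lemma rearranges the computations behind Lemma 1 and inequality (15) of [19].

**Lemma 1.** *We have*

$$q=\frac{\|r\|^2}{\beta}-2r^Ts+\alpha\|s\|^2=\Big(\frac1\beta-\frac1\alpha\Big)\|r\|^2+\frac{\|d\|^2}{\alpha},\tag{9}$$

$$h=q/2+\eta,\qquad0\le\eta\le w^Td\le\|G\|\,\|d\|.\tag{10}$$

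*In particular, $h\le m\le2h$ and $\|d\|^2\le\alpha m$.*

**Proof:** Substituting (8) gives (9). By (2), (3) and (8),

$$h=-F(x)^Td-\frac\alpha2\|s\|^2+\frac{\|r\|^2}{2\beta}=\eta-r^Ts+\frac\alpha2\|s\|^2+\frac{\|r\|^2}{2\beta}=\eta+\frac q2.$$

By (6), $\eta\ge0$ and $p_\beta^Td\le0$, so $\eta\le w^Td$. Finally, $-G^Td=d^TJd+w^Td\ge w^Td$ because $F$ is monotone. □

For the next two lemmas, let $\Omega\supset X$ be a convex set on which $\|F'\|\le L$, let $x\in\Omega$, and put

$$\epsilon:=\frac1\alpha+\beta L^2,\qquad R:=\|s\|+L\|r\|.$$

**Lemma 2.** *If $\alpha\ge200^2\beta$, then*

$$\|r\|^2/\beta+\alpha\|s\|^2\le1.01\,q,\qquad R^2\le1.01\,\epsilon q,\tag{11}$$

$$R\le1.01\big(\epsilon D+\sqrt{\epsilon\beta}\,\|G\|\big),\tag{12}$$

$$h\le D\|G\|+1.01\big(\epsilon D^2+\beta\|G\|^2\big).\tag{13}$$

**Proof:** Let $A:=\|r\|^2/\beta+\alpha\|s\|^2$. Then $2|r^Ts|\le\sqrt{\beta/\alpha}\,A\le A/200$, so (9) gives $A\le1.01q$. The Cauchy–Schwarz inequality gives $R^2\le\epsilon A$. This proves (11). By (8) and (11),

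$$q=(G+J^Td)^Tr-d^Ts\le\|G\|\,\|r\|+DR\le\sqrt{1.01q}\,\big(\sqrt\beta\,\|G\|+\sqrt\epsilon\,D\big).$$

Hence $q\le1.01(\sqrt\beta\|G\|+\sqrt\epsilon D)^2$. Inserting this bound into (11) and (10) yields (12) and (13). □

By (13), stationary values in $\Omega$ are at most $1.01\epsilon D^2$. This is a quantitative form of the asymptotic conclusion of [19]. To show that these values are zero, we test the gradient against arbitrary feasible points.

**Lemma 3.** *Let $z\in X$ and $E(z):=F(z)-F(x)-J(z-x)$. Then*

$$F(z)^T(y_\beta-z)\le R\|y_\beta-z\|+\eta,\tag{14}$$

$$m+F(z)^T(y_\alpha-z)\le G^T(x-z)+R\|y_\beta-z\|+d^TE(z).\tag{15}$$

**Proof:** By (8), $\|F(y_\beta)+p_\alpha\|=\|s+F(y_\beta)-F(x)\|\le R$. Monotonicity therefore gives

$$F(z)^T(y_\beta-z)\le F(y_\beta)^T(y_\beta-z)\le R\|y_\beta-z\|+p_\alpha^T(z-y_\beta).\tag{16}$$

The last term equals $p_\alpha^T(z-y_\alpha)+\eta$, which is at most $\eta$ by (6). This proves (14).

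Next, use $F(x)^Td=s^Td-\eta$, $J^Td=-G-w$ and $z-x=(z-y_\beta)-r$ to obtain

$$\begin{aligned}F(z)^Td&=F(x)^Td+(J^Td)^T(z-x)+d^TE(z)\\&=-m+G^T(x-z)-w^T(z-y_\beta)+d^TE(z)\\&\le-m+G^T(x-z)-p_\alpha^T(z-y_\beta)+d^TE(z).\end{aligned}$$

The last step is (6) with $t=\beta$. Adding (16) proves (15). □

## 3. Exactness based on an error bound

We measure the variation of the Jacobian by constants $\nu,H\ge0$ such that

$$\|F'(x)-F'(x')\|\le\nu+H\|x-x'\|\quad\forall x,x'\in\Omega.\tag{17}$$

A Lipschitz Jacobian corresponds to $\nu=0$. If $\Omega$ is compact, then by uniform continuity every $\nu>0$ is admissible with a suitable $H$.

**Theorem 1.** *Assume (4). Let $\Omega\supset X$ be a convex set on which (17) holds and $\|F'\|\le L$, where $L\ge1/\kappa$. Put $K:=1+20HD\kappa$, and let $\alpha>\beta>0$ satisfy*

$$\epsilon=\frac1\alpha+\beta L^2\le\frac1{100\,\kappa K}.\tag{18}$$

*Then, for every $x\in\Omega$, we have $\mathrm{dist}(x,S)^2\le8.2\,\kappa\,h_{\alpha,\beta}(x)$, and the following statements hold.*

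*(a) If $\nu\kappa\sqrt{\alpha\epsilon}\le1/20$, and in particular if $\nu=0$, then*

$$h_{\alpha,\beta}(x)\le\alpha\,(K+20\nu^2\alpha\kappa)^2\,\|\nabla h_{\alpha,\beta}(x)\|^2.$$

*(b) If $S$ is a singleton and $\nu\kappa\le1/20$, then*

$$h_{\alpha,\beta}(x)\le72\,\kappa K^3\,\|\nabla h_{\alpha,\beta}(x)\|^2.$$

*(c) If $F$ is affine and $\bar x$ is the solution nearest to $y_\beta(x)$, then*

$$\nabla h_{\alpha,\beta}(x)^T(x-\bar x)\ge(1-3\kappa\epsilon)\,h_{\alpha,\beta}(x),\qquad h_{\alpha,\beta}(x)\le9\kappa\,\|\nabla h_{\alpha,\beta}(x)\|^2.$$

**Proof:** We have $2L\sqrt{\beta/\alpha}\le\epsilon\le L/100$, so Lemma 2 applies. Since $\kappa L\ge1$, we also have $\|r\|\le\kappa R$ and $\beta\le\kappa^2\epsilon$. Let $\bar x$ be the solution nearest to $y_\beta$, and put

$$\Delta:=\|y_\beta-\bar x\|,\qquad\delta:=\Delta+\|r\|\ \ge\ \|x-\bar x\|.$$

We bound $\Delta$ by a proximal step, as in the Brøndsted–Rockafellar argument [3]. Let $z$ solve the VI on $X$ for the mapping $F(\cdot)+(\cdot-y_\beta)/\kappa$. Then $z\in S\big((y_\beta-z)/\kappa\big)$, so (4) gives $\Delta\le2\|y_\beta-z\|$. Testing this VI at $y_\beta$ and using (14), we get

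$$\|y_\beta-z\|^2/\kappa\le F(z)^T(y_\beta-z)\le R\|y_\beta-z\|+\eta.$$

Thus $\|y_\beta-z\|\le\kappa R+\sqrt{\kappa\eta}$, and

$$\Delta\le2\kappa R+2\sqrt{\kappa\eta},\qquad\delta\le3\kappa R+2\sqrt{\kappa\eta}.\tag{19}$$

By (11) and (18), $\kappa R^2\le0.0101\,q/K$. The Cauchy–Schwarz inequality applied to (19) now gives

$$\delta^2\le4.1\,\kappa m,\qquad R\delta\le0.204\,m.\tag{20}$$

As $m\le2h$, this proves the distance estimate. We also note that, by (17),

$$\|E(z)\|\le\nu\|x-z\|+\tfrac12H\|x-z\|^2\quad\forall z\in X.$$

(a). Take $z=\bar x$ in (15). Since $F(\bar x)^T(y_\alpha-\bar x)\ge0$, we obtain

$$m\le\delta\|G\|+0.204\,m+\nu\|d\|\delta+\tfrac12HD\delta^2.$$

By (19) and $HD\kappa\le K/20$,

$$\tfrac12HD\delta^2\le\frac K{20}\,(9\kappa R^2+4\eta)\le0.005\,m+\frac K5\,\eta.$$

By (19), (11) and the assumption on $\nu$,

$$\nu\|d\|\delta\le\nu\sqrt{\alpha m}\,\big(3\kappa\sqrt{1.01\epsilon m}+2\sqrt{\kappa\eta}\big)\le0.151\,m+0.1\,m+10\nu^2\alpha\kappa\,\eta.$$

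Combining these three inequalities with (10) yields

$$\frac m2\le\Big(\delta+\big(K/5+10\nu^2\alpha\kappa\big)\|d\|\Big)\|G\|.\tag{21}$$

Now $\|d\|\le\sqrt{\alpha m}$. Since $\alpha\ge100\kappa$, (20) gives $\delta\le0.3K\sqrt{\alpha m}$. Hence $m\le(K+20\nu^2\alpha\kappa)\sqrt{\alpha m}\,\|G\|$, and (a) follows from $h\le m$.

(b). Suppose first that $\delta\le D/K$. We use a perturbed solution to cancel the last term of (15). Choose $b$ with $\|b\|=\delta/(9\kappa)$ and $b^Td=\|b\|\,\|d\|$, and let $z\in S(b)$. Because $S=\{\bar x\}$, (4) gives $\|z-\bar x\|\le\delta/9$. Thus $\|x-z\|$ and $\|y_\beta-z\|$ are at most $\zeta:=10\delta/9$. Since $H\delta\le1/(20\kappa)$,

$$\|E(z)\|\le\Big(\frac1{20\kappa}+\frac1{36\kappa}\Big)\zeta\le\frac{\zeta}{10\kappa}=\|b\|.$$

On the other hand, $z\in S(b)$ implies

$$F(z)^T(y_\alpha-z)\ge b^T(y_\alpha-z)\ge\|b\|\,\|d\|-\|b\|\zeta.$$

Therefore (15) gives $m\le\zeta(\|G\|+R+\|b\|)$. By (20), this implies

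$$0.9\,m\le\delta\|G\|+0.204\,m+0.456\,m.$$

So $0.24\,m\le\sqrt{4.1\kappa m}\,\|G\|$, and $h\le m\le72\kappa\|G\|^2$.

Suppose next that $\delta>D/K$. We claim that $D\le5\kappa K^2\|G\|$. Otherwise (19), (12), (10) and $\beta\le\kappa^2\epsilon$ would give

$$\delta\le3.03\,\kappa\epsilon\,(D+\kappa\|G\|)+2\sqrt{\kappa D\|G\|}\le\Big(0.04+\frac2{\sqrt5}\Big)\frac DK<\frac DK.$$

Substituting the claimed bound for $D$ in (13), we obtain

$$h\le\big(5\kappa K^2+25.25\,\epsilon\kappa^2K^4+1.01\,\epsilon\kappa^2\big)\|G\|^2\le6\kappa K^3\|G\|^2.$$

(c). Here $E\equiv0$, so (15) with $z=\bar x$ gives $G^T(x-\bar x)\ge q+\eta-R\Delta$. By (19) and (11),

$$R\Delta\le2\kappa R^2+2\sqrt{1.01\,\kappa\epsilon\,q\eta}\le0.0202\,q+0.4\,q+2.525\,\kappa\epsilon\,\eta.$$

Since $h=q/2+\eta$, the first inequality follows. Together with (20), it gives $0.97h\le\sqrt{8.2\kappa h}\,\|G\|$, which implies the second. □

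**Corollary 1.** *(a) If (4) holds, and either $F'$ is locally Lipschitz or $S$ is a singleton, then the D-gap function is exact on every bounded set.*

*(b) For Lebesgue almost every $c\in\Re^n$, the VI with mapping $F-c$ has a unique solution and satisfies an error bound of the form (4). Its D-gap function is therefore exact on every bounded set.*

**Proof:** For (a), apply Theorem 1 on a large closed ball, with $\nu=0$ in the first case and $\nu=1/(20\kappa)$ in the second.

For (b), the mapping $c\mapsto S(c)$ is the inverse of the sum of $F$ and the normal cone mapping of $X$. It is thus maximal monotone, with domain $\Re^n$. Mignot's theorem [15] states that such a mapping is differentiable at almost every $c$. This means that $S(c)=\{x_c\}$ and that, for some matrix $M$,

$$\sup_{z\in S(c+b)}\|z-x_c-Mb\|=o(\|b\|).$$

This gives the error bound for small $b$, and $S(c+b)\subset X$ extends it to all $b$. □

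The next result shows that (4) is also necessary for (5). It needs only the standing assumptions on $F$ and $X$.

**Corollary 2.** *The following statements are equivalent.*

*(i) The error bound (4) holds for some $\kappa$.*

*(ii) For every bounded $\Omega$ and all sufficiently large $\alpha$, the function $h_{\alpha,1/\alpha}$ satisfies (5) for some $C$, which may depend on $\Omega$ and $\alpha$.*

*(iii) For some $\alpha>\beta>0$ and $C>0$, inequality (5) holds on a neighborhood of $X$.*

**Proof:** Assume (i) and enlarge $\Omega$ to a closed ball containing $X$. For $\beta=1/\alpha$ we have $\alpha\epsilon=1+L^2$. So we can fix $\nu:=1/(20\kappa\sqrt{1+L^2})$ and a corresponding $H$, and Theorem 1(a) gives (ii). Clearly (ii) implies (iii).

The remaining implication uses the standard passage from (5) to quadratic growth (cf. [10]). Suppose that (5) holds at all points within distance $\rho$ of $X$. Let $z\in S(b)$. Then $g_\beta(z)\ge0$, and $F(z)^T(z-y)\le b^T(z-y)$ for all $y\in X$. Hence $h_{\alpha,\beta}(z)\le\alpha\|b\|^2/2$.

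Let $\hat x$ minimize $\sqrt{h_{\alpha,\beta}(\cdot)}+\|\cdot-z\|/(3\sqrt C)$ over $\Re^n$. Then

$$\|\hat x-z\|\le\ell:=3\sqrt{C\alpha/2}\,\|b\|.$$

If $\ell\le\rho$, then $\hat x\in S$. Otherwise (5) would give $\|\nabla\sqrt{h_{\alpha,\beta}}(\hat x)\|\ge1/(2\sqrt C)$, contradicting minimality. If $\ell>\rho$, then $\mathrm{dist}(z,S)\le D\le D\ell/\rho$. In both cases $\mathrm{dist}(z,S)\le\max\{1,D/\rho\}\,\ell$, which proves (i). □

**Note 1.** In each case of Theorem 1, consider a descent method whose iterates stay in $\Omega$ and whose steps decrease $h_{\alpha,\beta}$ by at least a fixed multiple of $\|\nabla h_{\alpha,\beta}\|^2$. Both $h_{\alpha,\beta}$ and the distance to $S$ then tend to zero at a geometric rate.

**Note 2.** If $F$ is affine and $X$ is a polytope, then (4) follows from the local upper Lipschitz continuity of polyhedral multifunctions [18] and the boundedness of $X$. So Theorem 1(c) applies, with $\Omega=\Re^n$ and $K=1$, to every such problem, including every matrix game. When the solution is unique, part (c) says that $h_{\alpha,\beta}$ is $(1-3\kappa\epsilon)$-quasar-convex in the sense of [8]. This may be compared with Peng's convexity result [16] for strongly monotone linear complementarity problems.

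## 4. Exactness for definable problems

We now drop the error bound. Fix an o-minimal structure on the real field [4, 5]. The reader may read "semialgebraic" for "definable". We use three standard facts.

1. Sets described by first-order formulas in definable data are definable.
2. A definable family of nonempty sets has a definable selection.
3. A definable real function of $\tau$ is continuously differentiable and monotone for all sufficiently large $\tau$.

Call VI *locally definable* if $X$ and the restrictions of $F$ to all closed balls are definable. This covers every real analytic $F$ with a semialgebraic $X$, by using the structure of globally subanalytic sets.

The next lemma is a Łojasiewicz-type inequality that is uniform over a noncompact set of parameters. Its proof follows the curve argument of Kurdyka [11]. The additional ingredient is that $h_{\alpha,\beta}(x)$ is nondecreasing in $\alpha$ and nonincreasing in $\beta$. Precisely, by (7), along any differentiable curve $(x,\alpha,\beta)(\tau)$ we have

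$$\dot h=G^T\dot x+\frac{\|s\|^2}2\,\dot\alpha-\frac{\|r\|^2}{2\beta^2}\,\dot\beta.\tag{22}$$

**Lemma 4.** *Assume VI is locally definable. Let $\Omega\supset X$ be a closed ball and let $\alpha^0>0$. There is a $\theta\in(0,\alpha^0)$ such that*

$$h_{\alpha,\beta}(x)\le\|\nabla h_{\alpha,\beta}(x)\|$$

*whenever $x\in\Omega$, $\alpha\ge\alpha^0$, $0<\beta\le\theta$ and $h_{\alpha,\beta}(x)\le\theta$.*

**Proof:** If not, then for every large $\tau$ there is a triple $(x,\alpha,\beta)$ with

$$x\in\Omega,\qquad\alpha\ge\alpha^0,\qquad0<\beta\le1/\tau,\qquad\|G\|<h\le1/\tau.$$

These conditions are definable, so we may select the triple as a definable function of $\tau$. On some interval $[\tau_0,\infty)$, all its components are continuously differentiable and monotone, and $\alpha\ge200^2\beta$. Since $\beta$ is positive and tends to zero, $\dot\beta\le0$. By (11), $\|s\|^2/2\le1.01h/\alpha^0$. Dividing (22) by $h>0$ gives

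$$\frac{d}{d\tau}\ln h\ge-\|\dot x\|-\frac{1.01}{\alpha^0}\max\{-\dot\alpha,0\}.$$

The components of $x$ are monotone and bounded, and $\alpha$ is monotone and bounded below. So the right-hand side is integrable on $[\tau_0,\infty)$. Thus $\ln h$ is bounded below, which contradicts $h\le1/\tau$. □

**Theorem 2.** *(a) If VI is locally definable, then the D-gap function is exact on every bounded set.*

*(b) If $X$ and $F$ are definable, then the D-gap function is exact on $\Re^n$.*

**Proof:** (a). Let $\Omega\supset X$ be a closed ball, let $L$ bound $\|F'\|$ on $\Omega$, and take $\theta$ from Lemma 4 with $\alpha^0=1$. Choose

$$t\ge\max\big\{200,\ 1/\theta,\ 1.01(1+L^2)D^2/\theta\big\}.$$

If $\alpha\ge t$, $\beta\le1/t$ and $x\in\Omega$ is stationary, then (13) gives $h\le\theta$. Lemma 4 then gives $h=0$.

(b). Suppose the contrary. Then there is a definable curve $(x,\alpha,\beta)(\tau)$, with $\alpha\ge\tau$ and $0<\beta\le1/\tau$, along which $G=0$ and $h>0$. By (a), it suffices to show that $x(\tau)$ stays bounded as $\tau\to\infty$.

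By (10), $\eta=w^Td=0$ along the curve. Solving (8) for $r$ and $s$ gives

$$r=-\frac{\beta(d+\alpha w)}{\alpha-\beta},\qquad s=-\frac{d+\beta w}{\alpha-\beta}.$$

Put $u:=\|d\|/(\alpha-\beta)$ and $v:=\alpha\beta\|w\|/(\alpha-\beta)$. Since $d$ and $w$ are orthogonal,

$$\|r\|^2=\beta^2u^2+v^2,\qquad\|s\|^2=u^2+\frac{v^2}{\alpha^2},\qquad2h=(\alpha-\beta)u^2+\Big(\frac1\beta-\frac1\alpha\Big)v^2.$$

For large $\tau$, the curve and the functions $u,v$ are continuously differentiable, and $u$ is monotone. Differentiating the last identity gives

$$\dot h=\frac{\|s\|^2}2\,\dot\alpha-\frac{\|r\|^2}{2\beta^2}\,\dot\beta+(\alpha-\beta)\Big(u\dot u+\frac{v\dot v}{\alpha\beta}\Big).$$

Comparing with (22), in which $G=0$, we conclude that

$$v\dot v=-\alpha\beta\,u\dot u.$$

For $\tau\ge2$ we have $\beta\le1$ and $\alpha u\le2D$, so $|v\dot v|\le2D|\dot u|$. As $u$ is monotone and bounded, $v$ is bounded. Hence $r=x-y_\beta$ is bounded, and so is $x$. □

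**Note 3.** Theorem 2(b) applies to every monotone polynomial mapping on a polytope. The example of [19] recalled in Section 1 is thus an instance of a general fact. Unlike Theorem 1, Theorem 2 does not supply an explicit threshold.

## 5. A method based on the D-gap function

We recall the features of Algorithm 2 of [19] that we need. Its data include $x^0\in\Re^n$, $\alpha^0>\beta^0>0$, $\omega\in(0,1)$, and a continuous tolerance function $\phi:\Re_+\to\Re_+$ that vanishes only at zero. Iteration $k$ selects $\alpha^k\ge\alpha^{k-1}$ and $0<\beta^k\le\omega\beta^{k-1}$, and runs a descent method on $h_k:=h_{\alpha^k,\beta^k}$ from $x^{k-1}$. The iteration ends when it reaches a point $x^k$ with

$$\|\nabla h_k(x^k)\|\le\phi(a^k),\qquad a^k:=\frac{h_k(x^k)}{1/\beta^k-1/\alpha^k}.\tag{23}$$

The rule for choosing $\beta^k$ keeps $\{a^k\}$ bounded [19, proof of Theorem 3(a)]. The values $\alpha^k$ either follow a schedule tending to infinity or obey the adaptive rule

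$$\alpha^{k+1}=\begin{cases}\alpha^k&\text{if }h_k(x^k)\le\gamma^k,\\ \mu\alpha^k&\text{otherwise,}\end{cases}\tag{24}$$

where $\mu>1$ and $0<\gamma^k\to0$. We stop the algorithm if some $x^k$ is a solution.

If an iteration never ends, then its descent steps are bounded and all their cluster points solve VI [19, Theorem 3(b)]. That theorem also rules out infinitely many iterations when $F$ is strongly monotone and $\phi(t)=o(\sqrt t)$. For smaller tolerances, strong monotonicity can be removed.

**Theorem 3.** *Suppose that $\phi(t)=O(t)$ as $t\downarrow0$. The algorithm changes its parameters only finitely many times in each of the following cases.*

*(a) VI is locally definable, and $\alpha^k$ follows either a schedule tending to infinity or the rule (24).*

*(b) The error bound (4) holds, $F'$ is locally Lipschitz or $S$ is a singleton, and $\alpha^k$ follows a schedule tending to infinity.*

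**Proof:** Suppose that $x^k$ is generated and $h^k:=h_k(x^k)>0$ for every $k$. Write $G^k:=\nabla h_k(x^k)$. By Lemma 1, $\mathrm{dist}(x^k,X)^2\le2a^k$, so all $x^k$ lie in a closed ball $\Omega\supset X$. Since $\{a^k\}$ is bounded, there is a constant $C$ with $\phi(a^k)\le Ca^k$ for all $k$. By (23) and $\beta^k\to0$, the sequence $\{G^k\}$ is bounded and

$$\|G^k\|/h^k\to0.\tag{25}$$

We claim that $h^k\to0$. If $\alpha^k\to\infty$, then (13) gives $h^k\le O(\|G^k\|)+o(1)$, and the claim follows from (25). Otherwise (24) is in use and $\alpha^k$ is eventually constant, so $h^k\le\gamma^k$ for large $k$.

In case (a), Lemma 4 now gives $h^k\le\|G^k\|$ for large $k$. In case (b), condition (18) holds for large $k$. If $S$ is a singleton, then Theorem 1(b) gives $h^k=O(\|G^k\|^2)$. If $F'$ is locally Lipschitz, we use (21) with $\nu=0$, noting that $\delta$ and $\|d\|$ are bounded on $\Omega$. In every case $h^k=O(\|G^k\|)$, which contradicts (25). □

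**Note 4.** The choices made in the experiments of [19], namely $\phi(t)=t^2$ and the rule (24), are allowed in case (a). By Corollary 1, the assumptions on the problem in case (b) hold for almost every constant shift of $F$.

## 6. Examples

We first show that the form of the threshold (18) cannot be improved.

**Theorem 4.** *Let $D,\kappa>0$, $H\ge0$ and $L\ge8/\kappa$, and put $K:=1+20HD\kappa$. There is a VI in $\Re^2$, with a unique solution and a feasible set of diameter $D$, that satisfies (4), satisfies $\|F'\|\le L$ and (17) with $\nu=0$ on $\Re^2$, and has the following property. For all $\alpha>\beta>0$ with*

$$\epsilon=\frac1\alpha+\beta L^2\ge\frac{2200}{\kappa K},$$

*the function $h_{\alpha,\beta}$ has a stationary point that is not a solution.*

**Proof:** Let $\Lambda:=L/2$ and

$$X:=[-D/2,D/2]\times\{0\},\qquad F(x):=\big(f(x_1)+\Lambda x_2,\ -\Lambda x_1\big).$$

We choose a function $f$ and a point $\xi\in[0,D/2]$ as follows.

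If $HD\kappa<4\pi$, let $f\equiv D/\kappa$ and $\xi:=0$. For $\|b\|<D/\kappa$, the set $S(b)$ consists of the left endpoint of $X$, so (4) holds. Since $K<253$, we have $\epsilon\ge8/\kappa$.

If $HD\kappa\ge4\pi$, let

$$\chi:=\frac{H\kappa}2,\qquad f(t):=\frac2\kappa\Big(t+\frac{\sin\chi t}{\chi}\Big),\qquad\xi:=\frac\pi\chi.$$

Then $tf(t)\ge t^2/\kappa$. For $z\in S(b)$, testing at the origin gives $z_1f(z_1)\le b_1z_1$. Hence $S=\{0\}$ and (4) holds. Here $f(\xi)=4\pi/(H\kappa^2)$, and $K\le21HD\kappa$ gives $\epsilon\ge32\pi/(HD\kappa^2)$.

In both cases $0\le f'\le4/\kappa$ and $|f''|\le H$. So $F$ is monotone and has the stated constants. Moreover,

$$f'(\xi)=0,\qquad0<f(\xi)\le D\epsilon/8.$$

Put $\lambda:=f(\xi)/(1+\alpha\beta\Lambda^2)$ and $x:=(\xi,-\alpha\beta\Lambda\lambda)$. Then $F_1(x)=\lambda$ and $\alpha\lambda\le4f(\xi)/\epsilon\le D/2$. Hence, for $0<t\le\alpha$,

$$y_t=(\xi-t\lambda,\ 0),\qquad p_t=(0,\ x_2/t+\Lambda\xi).$$

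It follows that $d=-(\alpha-\beta)\lambda\,(1,0)$ and $w=(\alpha-\beta)\Lambda\lambda\,(0,1)=-J^Td$. By (8), $x$ is stationary. It is not a solution, because $x_2\ne0$. □

In particular, increasing $\alpha$ is not enough if $\beta$ is too large. In the next two examples, every pair $\alpha>\beta>0$ leaves infinitely many stationary points in $X$ that are not solutions.

**Example 1.** Analyticity of $F$ in Theorem 2(a) cannot be weakened to infinite differentiability. Let

$$X=[-1,1],\qquad F(x)=\int_0^xe^{-1/t^2}\sin^2(1/t)\,dt.$$

This function is $C^\infty$ and strictly increasing, and $S=\{0\}$. At $x=1/(j\pi)$ we have $F'(x)=0$. For any given $\alpha$ and all large integers $j$, we also have $x-tF(x)\in X$ for $0<t\le\alpha$. Then $p_\alpha=p_\beta=0$, and $x$ is stationary by (8).

**Example 2.** Definability of $X$ cannot be dropped from Theorem 2, and (4) cannot be weakened to a Hölder bound in Corollary 1(a). Fix $\sigma>2$. Let $F\equiv(0,1)$, and let $X$ be the convex hull of the origin and the points $z^j:=(2^{-j},2^{-\sigma j})$, $j\ge0$.

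Every $z\in X$ satisfies $z_1\ge0$ and $z_1^\sigma\le z_2\le z_1$, so $S=\{0\}$. If $z\in S(b)$, then testing at the origin gives $z_2\le\|b\|\,\|z\|$. Therefore

$$\|z\|^{\sigma-1}\le2^{\sigma/2}\|b\|.$$

This is an error bound whose exponent $1/(\sigma-1)$ can be any number in $(0,1)$.

Now let $e:=z^j-z^{j+1}$ and $\lambda:=F^Te/\|e\|^2$, so that $0<\lambda\le2^{2-(\sigma-2)j}$. The vector $\lambda e-F$ is orthogonal to $e$ and has a negative second component. It is therefore an outer normal to the lower edge $[z^{j+1},z^j]$ of $X$. For large $j$ we have $\alpha\lambda\le1$. At $x=z^j$ this gives

$$y_t=z^j-t\lambda e,\qquad p_t=\lambda e-F\qquad(0<t\le\alpha).$$

Thus $w=0$ and $J=0$, so $z^j$ is stationary.

In summary, monotonicity and boundedness of $X$ make the stationary values of $h_{\alpha,\beta}$ on a bounded set small, but need not make them zero for any choice of the parameters. They do become zero at finite parameter values for semialgebraic problems, under the error bound conditions of Corollary 1, and for almost every constant shift of $F$.
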